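\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{{\bf Z}}
\newcommand{\RR}{{\bf R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\odotZ}[1]{\overset{....}{#1}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Fair Orientations of Mixed Graphs\\ Are Almost Least Majorized}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-edge-connected orientation of an undirected graph whose in-degree
vector is decreasingly minimal (dec-min) is optimal for every symmetric
convex measure of fairness. For mixed graphs, where the problem becomes
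one of submodular flows, this is no longer true. We determine by how much
it can fail. For every $j$, the sum of the $j$ largest in-degrees of a
dec-min orientation exceeds its minimum by at most $k\max\{j-2,0\}$,
whatever the size of the graph. This bound is attained, and no other
choice of orientation achieves a constant below $k$. We also show that
the linking property of lower and upper degree bounds, known to fail for
mixed graphs, holds with an error of $k$ at each node, which is again
best possible. The theorems are proved for every polyhedron cut from a
base-polyhedron by crossing supermodular inequalities of depth at most
$k$, and so they apply to the net in-flow vectors of submodular flows.
\end{abstract}

\noindent{\bf Keywords}: Decreasing minimization, Majorization,
Submodular flow, Mixed graph, Linking property.

\section{Introduction}\label{intro}

Let $\odotZ{Q}$ be the set of integral points of a polyhedron
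$Q\subseteq\RR^V$. A vector $z\in\odotZ{Q}$ is {\bf decreasingly minimal}
({\bf dec-min}) if the list of its components, sorted in decreasing order,
is lexicographically smallest over $\odotZ{Q}$. It is {\bf increasingly
maximal} ({\bf inc-max}) if $-z$ is dec-min in $-\odotZ{Q}$. For
$F\subseteq V$, we call $z$ {\bf $F$-dec-min} if its restriction $z|F$ is
dec-min among the restrictions of the elements of $\odotZ{Q}$.

Decreasing minimality is one of many measures of fairness, and one would
like the choice of measure not to matter. Write $\sigma_j(x)$ for the sum
of the $j$ largest components of $x$. A vector $y$ is {\bf majorized} by
$x$ if $\sigma_j(y)\le\sigma_j(x)$ for all $j$ and the two vectors have the
same component-sum. An element of $\odotZ{Q}$ that is majorized by all the
others is {\bf least majorized}. Such an element minimizes the square-sum,
the spread, and every other symmetric convex function at once. When $Q$ is
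an integral base-polyhedron, the dec-min elements are least majorized
\cite{FMA}; for earlier forms of this fact see Fujishige \cite{Fuj80} and
Tamir \cite{Tamir}. This covers the egalitarian orientations of Borradaile
et al.\ \cite{BIM} and the $k$-edge-connected orientations of an undirected
graph \cite{FMB}.

Frank and Murota \cite{FMD} went on to describe and compute the dec-min
integral elements of a submodular flow (or base-flow) polyhedron. Their
main application is to the $k$-edge-connected orientations of a \emph{mixed}
graph. At this level of generality the measures of fairness part company.
Dec-min and inc-max elements may differ for the intersection of two
base-polyhedra \cite{FMA}, and they may differ already for strong
orientations of a mixed graph \cite{FMB}. Dec-min network flows need not
minimize the square-sum \cite{FMC}. A second basic property of
base-polyhedra is lost as well. For undirected graphs, lower and upper
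in-degree bounds that can be met separately by $k$-edge-connected
orientations can be met together. An example of Tardos shows that this
{\bf linking property} fails for mixed graphs (see \cite{Frank96,Fbook}).

We ask how unfair, by the other measures, the orientation found in
\cite{FMD} can be. The answer is that it loses at most $k$ per node, for
all $\sigma_j$ simultaneously. Approximate majorization has been studied
in routing and load balancing, with multiplicative errors that in general
grow with the instance; see Kleinberg, Rabani and Tardos \cite{KRT} and
Goel and Meyerson \cite{GM}. For mixed graphs, and for the intersection of
two base-polyhedra, we know of no earlier error bound that is independent
of the size of the instance.

\subsection{Main results}\label{results}

Let $V$ be a set of $n\ge1$ elements and let $k\ge0$ be an integer. Let
$p:2^V\to\ZZ$ be fully supermodular and let $h:2^V\to\ZZ\cup\{-\infty\}$ be
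crossing supermodular, with $p(\emptyset)=h(\emptyset)=0$ and $p(V)=h(V)$.
(Definitions are in Section~\ref{notation}.) We call a non-empty polyhedron
\begin{equation}\label{trim}
Q=B'(p)\cap B'(h),\qquad\text{where } h(X)\le p(X)+k
\ \text{ for every } X\subseteq V,
\end{equation}
a {\bf $k$-trimmed base-polyhedron}. Thus no single inequality of $B'(h)$
cuts deeper than $k$ into $B'(p)$. The case $k=0$ gives the bounded integral
base-polyhedra. Every non-empty intersection of two bounded integral
base-polyhedra is $k$-trimmed for some $k$.

\begin{theorem}\label{MAIN}
Let $Q$ be a $k$-trimmed base-polyhedron, let $F\subseteq V$, and let $z$
be an $F$-dec-min element of $\odotZ{Q}$. Then
\begin{equation}\label{main}
\sigma_j(z|F)\ \le\ \sigma_j(m|F)+k\max\{j-2,0\}
\end{equation}
for every $m\in\odotZ{Q}$ and every $j=1,\dots,|F|$.
\end{theorem}

Section~\ref{dual} develops the tools for this theorem, and the proof is
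in Section~\ref{decmin}. The same tools restore the linking property, up
to the same error.

\begin{theorem}\label{LINK}
Let $Q$ be a $k$-trimmed base-polyhedron, and let
$f:V\to\ZZ\cup\{-\infty\}$ and $g:V\to\ZZ\cup\{+\infty\}$ satisfy $f\le g$.
If $Q$ has an element $m'\ge f$ and an element $m''\le g$, then it has an
integral element $z$ with
\[
f(v)-k\le z(v)\le g(v)+k\qquad\text{for every } v\in V.
\]
\end{theorem}

Inequality \eqref{main} says little about the smallest components, and a
dec-min element can in fact treat them badly. By linking a dec-min element
with an inc-max one, we obtain an element that is good at both ends.

\begin{theorem}\label{BOTH}
Every $k$-trimmed base-polyhedron $Q$ has an integral element $z$ with
\begin{equation}\label{both}
\sigma_j(z)\ \le\ \sigma_j(m)+2k\min\{j,n-j\}
\end{equation}
for every $m\in\odotZ{Q}$ and every $j=1,\dots,n$. Moreover, there is a
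vector $y\in\ZZ^V$ with $\|y-z\|_\infty\le2k$ that is majorized by every
element of $\odotZ{Q}$.
\end{theorem}

These two theorems are proved in Section~\ref{linking}. For $k=0$, the
three theorems reduce to the known properties of base-polyhedra quoted
above. For orientations they give the following. A norm is {\bf symmetric}
if it is invariant under permutations and sign changes of the components.

\begin{corollary}\label{MIXED}
Theorems \ref{MAIN}, \ref{LINK} and \ref{BOTH} hold when $\odotZ{Q}$ is the
set of in-degree vectors of the $k$-edge-connected orientations of a mixed
graph on at least two nodes, provided this set is non-empty. If $z$ is a
dec-min element and $m$ is any element of this set, then
\[
\sum_{v\in V}\varphi(z(v))\le\sum_{v\in V}\varphi(m(v)+k)
\qquad\text{and}\qquad
\|z\|\le\|m\|+k\|\one\|\le2\|m\|
\]
for every non-decreasing convex function $\varphi$ and every symmetric norm.
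\end{corollary}

In Section~\ref{sharp} we show that Theorems \ref{MAIN} and \ref{LINK} are
sharp for mixed graphs, for every $k\ge1$. We also show that neither a
square-sum minimizer nor an inc-max element can take the place of $z$ in
Theorem~\ref{MAIN}, even for $k=1$ and with any larger constant.

\begin{remark}\rm\label{crossing}
It is essential that $h$ is only required to be crossing supermodular.
A common first step is to replace $h$ by the fully supermodular function
defining the same base-polyhedron. This destroys the bound $h\le p+k$.
Many shallow cuts may add up, and the examples of Section~\ref{sharp} show
that $B'(p)$ can contain points arbitrarily far from $Q$ in the maximum
norm, even for $k=1$. $\bullet$
\end{remark}

\subsection{Basic notions and notation}\label{notation}

We follow the notation of \cite{FMD}. For $x\in\RR^V$ and $X\subseteq V$,
let $\wt x(X):=\sum_{v\in X}x(v)$. The characteristic vector of $X$ is
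$\chi_X$, and $\one:=\chi_V$. Two sets $X,Y$ {\bf cross} if $X\cap Y$,
$X-Y$, $Y-X$ and $V-(X\cup Y)$ are all non-empty. A family without a
crossing pair is {\bf cross-free}. A set-function $h$ is {\bf fully}
(respectively, {\bf crossing}) {\bf supermodular} if
$h(X)+h(Y)\le h(X\cap Y)+h(X\cup Y)$ for all (respectively, all crossing)
pairs. We put
\[
B'(h):=\{x\in\RR^V:\ \wt x(V)=h(V),\ \
\wt x(X)\ge h(X)\text{ for every }X\subset V\}.
\]
For fully supermodular $p$, the polyhedron $B'(p)$ is a
{\bf base-polyhedron}, and $p(X)$ is the minimum of $\wt x(X)$ over it.
A {\bf box} is a set $T(f,g):=\{x:f\le x\le g\}$ with $f\le g$.

We use four classical facts, due to Edmonds \cite{Edm70}, Edmonds and Giles
\cite{EG}, Frank and Fujishige. Proofs can be found in \cite{Fbook,Schr}.
Here $p$ and $h$ are as in Section~\ref{results}.
\begin{itemize}
\item[(P1)] A vector $z\in B'(p)$ minimizes $cx$ over $B'(p)$ if and only if
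$\wt z(X)=p(X)$ for every set of the form $X=\{v:c(v)>s\}$, $s\in\RR$.
\item[(P2)] An integral box $T(f,g)$ meets $B'(p)$ if and only if
$\wt g(X)\ge p(X)$ and $\wt f(X)\le p(V)-p(V-X)$ for every $X$. The
intersection is then an integral base-polyhedron.
\item[(P3)] The intersection of $B'(p)\cap B'(h)$ with an integral box is an
integral polyhedron.
\item[(P4)] For every cross-free family $\mathcal L$ of non-empty proper
subsets of $V$ there are a directed tree with node-set $N$ and a map
$\tau:V\to N$ such that $e\mapsto\tau^{-1}(N_e)$ is a bijection from the
edges of the tree to $\mathcal L$. Here $N_e$ is the component containing
the head of $e$ after $e$ is deleted.
\end{itemize}
In (P4), a directed tree is an arbitrary orientation of a tree.

Being $k$-trimmed is preserved by integral translations. It is preserved by
a non-empty intersection with an integral box, since by (P2) this only
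replaces $p$ by a larger supermodular function. It is also preserved by the
reflection $Q\mapsto-Q$, which replaces $p(X)$ by $p(V-X)-p(V)$ and $h(X)$
by $h(V-X)-h(V)$.

\section{Tree-shaped dual solutions}\label{dual}

We call a real function $\theta$ on the nodes of a directed tree
{\bf monotone} if $\theta(a)\le\theta(b)$ for every edge $ab$. An edge with
$\theta(a)<\theta(b)$ is a {\bf jump} of $\theta$. The components left after
deleting the jumps are the {\bf cells} of $\theta$.

Our plan is as follows. An optimal dual solution for a linear objective over
$Q$ is a monotone function on a tree. We pass to another monotone function
with few jumps, and show that each remaining jump costs at most $k$.

\subsection{Optimality criteria}\label{criteria}

Throughout this subsection, $Q$ is given by \eqref{trim}, $w\in\RR^V$, and
$z$ minimizes $wx$ over $Q$. The first lemma is the uncrossing argument of
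Edmonds and Giles \cite{EG}. For a function $\theta$ on $N$ and for
$v\in V$, we abbreviate $\theta(\tau(v))$ to $\theta(v)$.

\begin{lemma}\label{treedual}
There are a directed tree with node-set $N$, a map $\tau:V\to N$ and a
function $\pi:N\to\RR$ with the following properties, where
$\ell(v):=\pi(v)-w(v)$ for $v\in V$.
\begin{itemize}
\item[\rm(O1)] $\pi(a)<\pi(b)$ for every edge $ab$ of the tree.
\item[\rm(O2)] $\wt z(X_e)=h(X_e)$ for every edge $e$, where
$X_e:=\tau^{-1}(N_e)$.
\item[\rm(O3)] $\wt z(C_s)=p(C_s)$ for every $s\in\RR$, where
$C_s:=\{v\in V:\ell(v)<s\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a non-empty proper subset $X$ tight if $\wt z(X)=h(X)$. By linear
programming duality, there are multipliers $y(X)\ge0$ on the tight sets such
that $z$ minimizes the cost $w-\sum y(X)\chi_X$ over $B'(p)$. Keeping
$\sum y(X)\chi_X$ and $\sum y(X)$ fixed, choose $y$ to minimize
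$\sum y(X)|X||V-X|$.

If two tight sets cross, then their intersection and union are tight. Moving
a small amount of weight from the former two sets to the latter two would
decrease the minimized sum. Hence the support of $y$ is cross-free. Represent
it by (P4), and let $\pi(a):=\sum[\,y(X_e):a\in N_e\,]$. Then (O2) holds, and
$\pi(b)-\pi(a)=y(X_e)>0$ for every edge $e=ab$. Finally,
$w-\sum y(X)\chi_X=-\ell$, so (O3) follows from (P1).
\end{proof}

Define the {\bf slack} of a set by $\gamma(X):=\wt z(X)-p(X)$. This function
is non-negative and submodular, so
\begin{equation}\label{subadd}
\max\{\gamma(X\cap Y),\gamma(X\cup Y)\}\le
\gamma(X\cap Y)+\gamma(X\cup Y)\le\gamma(X)+\gamma(Y).
\end{equation}
By (O3), (O2) and \eqref{trim},
\begin{equation}\label{slacks}
\gamma(C_s)=0,\qquad \gamma(X_e)=h(X_e)-p(X_e)\le k.
\end{equation}
For any $x\in Q$, the difference $d:=x-z$ satisfies
\begin{equation}\label{diff}
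\wt d(V)=0,\qquad \wt d(X_e)\ge0,\qquad
\wt d(X)\ge-\gamma(X)\quad(X\subseteq V).
\end{equation}

\begin{claim}\label{upper}
Let $x\in Q$, $d:=x-z$ and $W\subseteq N$. If no edge of the tree leaves $W$,
then $\wt d(\tau^{-1}(W))\ge0$. If no edge enters $W$, then
$\wt d(\tau^{-1}(W))\le0$.
\end{claim}

\begin{proof}
Suppose no edge leaves $W$. The function
$\chi_W-\sum[\chi_{N_e}:e\text{ enters }W]$ has equal values at the two ends
of every edge, so it is constant on $N$. As $\wt d(V)=0$, we get
$\wt d(\tau^{-1}(W))=\sum[\wt d(X_e):e\text{ enters }W]\ge0$. For the second
statement, apply the first to $N-W$.
\end{proof}

\begin{lemma}\label{threshold}
If $\theta:N\to\RR$ is monotone and has $r$ jumps, then the set
\[
Z_\theta:=\{v\in V:\ell(v)<\theta(v)\}
\]
has slack $\gamma(Z_\theta)\le kr$.
\end{lemma}

\begin{proof}
We use induction on $r$. If $r=0$, then $Z_\theta$ is one of the sets $C_s$.
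Otherwise the cells and the jumps form a tree with at least one edge, so
some cell $K$ is incident with exactly one jump $e=ab$. Obtain $\theta'$ from
$\theta$ by giving all nodes of $K$ the value at the end of $e$ outside $K$.
Then $\theta'$ is monotone and has $r-1$ jumps. Since $\theta(a)<\theta(b)$,
\[
Z_\theta=
\begin{cases}
Z_{\theta'}\cup(X_e\cap C_{\theta(b)})&\text{if }b\in K
\quad(\text{and so }X_e=\tau^{-1}(K)),\\
Z_{\theta'}\cap(X_e\cup C_{\theta(a)})&\text{if }a\in K
\quad(\text{and so }V-X_e=\tau^{-1}(K)).
\end{cases}
\]
In both cases \eqref{subadd} and \eqref{slacks} give
$\gamma(Z_\theta)\le\gamma(Z_{\theta'})+k$.
\end{proof}

\subsection{Monotone functions with few jumps}

The next lemma concerns trees only. Its second part is the key to
Theorem~\ref{MAIN}.

\begin{lemma}\label{few}
Let $\eta$ be a monotone function on the node-set $N$ of a directed tree, and
let $\emptyset\ne R\subseteq N$.

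\noindent{\rm(A)} There is a monotone function $\theta$ such that
$\theta=\eta$ on $R$, every cell of $\theta$ meets $R$, and every jump of
$\theta$ is a jump of $\eta$. In particular, $\theta$ has at most $|R|-1$
jumps and all its values are in $\eta(R)$.

\noindent{\rm(B)} If every edge is a jump of $\eta$, then $\theta$ can be
chosen so that, in addition, $\theta(b)\le\eta(b)$ for every jump $ab$ of
$\theta$.
\end{lemma}

\begin{proof}
(A) Start with $\theta:=\eta$, and suppose that a cell $K$ misses $R$. If some
edge leaves $K$, raise $\theta$ on $K$ to the smallest value at the head of
such an edge. If not, some edge enters $K$, and we lower $\theta$ on $K$ to
the largest value at the tail of such an edge. The function stays monotone
and is unchanged on $R$. A jump disappears and no new jump arises. Hence the
process stops, and it does so with a function as required.

(B) Only finitely many functions have the properties in (A). Choose one for
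which $\sum_{a\in N}\theta(a)$ is smallest. Suppose that a jump $ab$ has
$t:=\theta(b)>\eta(b)$, and let $K$ be the cell of $b$. Every node of
$R\cap K$ has $\eta$-value $t$.

Let $K_0$ be the component containing $b$ of the forest induced by
$\{c\in K:\eta(c)<t\}$. Let $K_1$ be the union of $K_0$ and of those
components of $K-K_0$ that miss $R$. Then $K_1$ is connected and misses $R$,
while every component of $K-K_1$ meets $R$. An edge between $K_1$ and
$K-K_1$ joins a node of $K_0$ to a node of $\eta$-value at least $t$, and so
it leaves $K_1$. Consequently every edge entering $K_1$ comes from outside
$K$ and is a jump of $\theta$. There is at least one such edge, namely $ab$.

Lower $\theta$ on $K_1$ to the largest value at the tail of an edge entering
$K_1$. The new function is monotone and agrees with $\eta$ on $R$. The set
$K_1$ has joined an old cell, so every cell still meets $R$. The condition on
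jumps in (A) holds because every edge is a jump of $\eta$. But the sum of the
values has dropped, a contradiction.
\end{proof}

\section{Near-optimality of dec-min elements}\label{decmin}

\subsection{Elements that are minimal on a subset}

An element of a base-polyhedron that minimizes some positive weighting of the
components in $T$ also minimizes their sum. This extends the fact that
maximal independent sets of a matroid have equal size. For trimmed
base-polyhedra it holds in the following approximate form.

\begin{theorem}\label{pareto}
Let $Q$ be a $k$-trimmed base-polyhedron. Let $w\ge0$ have support $T$, and
let $z$ minimize $wx$ over $Q$. Then, for every $x\in Q$,
\[
\wt z(T)\le\wt x(T)+k\max\{|T|-2,0\}.
\]
\end{theorem}

\begin{proof}
Let $d:=x-z$ and $T_0:=\{v\in T:d(v)<0\}$. We may assume that $T_0$ is
non-empty. Since $wd\ge0$, we have $|T_0|\le|T|-1$.

Take the tree and the functions $\pi$ and $\ell$ of Lemma~\ref{treedual}.
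Apply Lemma~\ref{few}(B) with $\eta:=\pi$ and $R:=\tau(T_0)$. The resulting
function $\theta$ has at most $|T|-2$ jumps. Let
\[
Z:=\{v\in V:\ell(v)<\theta(v)\},\qquad U:=\{v\in V:\pi(v)<\theta(v)\}.
\]
We have $\ell(v)<\pi(v)$ on $T$ and $\ell(v)=\pi(v)$ outside $T$. Moreover,
$\theta(v)=\pi(v)$ on $T_0$. Therefore $U\subseteq Z$ and
$T_0\subseteq Z-U\subseteq T$. As $d\ge0$ on $T-T_0$, it follows that
\begin{equation}\label{ZU}
\wt d(T)\ge\wt d(Z)-\wt d(U).
\end{equation}

No edge of the tree enters $W:=\{c\in N:\pi(c)<\theta(c)\}$. Indeed, let $ab$
be an edge with $b\in W$. By Lemma~\ref{few}(B) it is not a jump of $\theta$.
Hence $\theta(a)=\theta(b)>\pi(b)>\pi(a)$, and so $a\in W$. Since
$U=\tau^{-1}(W)$, Claim~\ref{upper} gives $\wt d(U)\le0$. By \eqref{diff} and
Lemma~\ref{threshold}, $\wt d(Z)\ge-\gamma(Z)\ge-k(|T|-2)$. Substituting both
bounds in \eqref{ZU} proves the theorem.
\end{proof}

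\subsection{Proof of the main result}

We need a standard consequence of (P3).

\begin{claim}\label{step}
Let $m\in\odotZ{Q}$, $x\in Q$, and suppose that $x(u)<m(u)$. Then there is an
$m'\in\odotZ{Q}$ such that $m'(u)=m(u)-1$, $m'\le m+\one$, and
$m'(v)\le m(v)$ whenever $x(v)\le m(v)$.
\end{claim}

\begin{proof}
Let $X:=\{v:x(v)>m(v)\}$. The polytope $Q\cap T(m-\one,m+\chi_X)$ is integral
and contains $m+\varepsilon(x-m)$ for small $\varepsilon>0$. Let $m'$ be a
vertex of it whose $u$-component is smallest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{MAIN}]
Let $z_1\ge z_2\ge\cdots$ and $m_1\ge m_2\ge\cdots$ be the components of
$z|F$ and $m|F$. For $0\le j\le|F|$ put
\[
D_j:=\sum_{i\le j}(z_i-m_i)-k\max\{j-2,0\}.
\]
We must show that $D_j\le0$. This is clear for $j\le1$.

\begin{claim}\label{two}
If $|F|\ge2$, then $D_2\le0$.
\end{claim}

\begin{proof}
Suppose that some $m\in\odotZ{Q}$ has $m_1+m_2<z_1+z_2$, and choose it with
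$m_1$ smallest. As $z$ is $F$-dec-min, we have $m_1\ge z_1+1$, and hence
$m_2\le z_2-2$. Take $u\in F$ with $m(u)=m_1$, and apply Claim~\ref{step}
with $x:=z$. The resulting $m'$ has $m'(u)=m_1-1\ge z_1$, and its other
components on $F$ are at most $m_2+1<z_1$. So $m'$ is another counterexample,
and its largest component on $F$ is smaller, a contradiction.
\end{proof}

For an integer $\beta$, let $F_\beta:=\{v\in F:z(v)\ge\beta\}$.

\begin{claim}\label{levels}
For every integer $\beta$ there is an index $t_\beta$ with
$|F_{\beta+1}|\le t_\beta\le|F_\beta|$ and $D_{t_\beta}\le0$.
\end{claim}

\begin{proof}
Suppose that some $x\in Q$ satisfies $x\le z$ on $F_\beta$ and $x(u)<z(u)$ for
some $u\in F_{\beta+1}$. Claim~\ref{step} gives a vector $z'\in\odotZ{Q}$ with
$z'\le z$ on $F_\beta$, $z'(u)<z(u)$ and $z'\le z+\one$. Then $z'\le\beta$ on
$F-F_{\beta+1}$. On $F_{\beta+1}$ no component has grown and one has dropped.
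Thus $z'$ is decreasingly smaller on $F$ than $z$, which is impossible.

Therefore $z$ minimizes $\wt x(F_{\beta+1})$ over
$\{x\in Q:x\le z\text{ on }F_\beta\}$. By linear programming duality, there is
a vector $\xi\ge0$, vanishing outside $F_\beta$, such that $z$ minimizes $wx$
over $Q$ for $w:=\chi_{F_{\beta+1}}+\xi$. The support $T$ of $w$ satisfies
$F_{\beta+1}\subseteq T\subseteq F_\beta$. With $t_\beta:=|T|$, we have
$\wt z(T)=\sigma_{t_\beta}(z|F)$ and $\wt m(T)\le\sigma_{t_\beta}(m|F)$. The
claim now follows from Theorem~\ref{pareto}.
\end{proof}

Let $3\le j\le|F|$. Since $t_\beta=0$ for large $\beta$ and $t_\beta=|F|$ for
small $\beta$, we can choose $\beta$ with $t_{\beta+1}<j\le t_\beta$. Put
$j_0:=\max\{t_{\beta+1},2\}$ and $j_1:=t_\beta$. By the two claims,
$D_{j_0}\le0$ and $D_{j_1}\le0$. For $j_0<i\le j_1$ we have
\[
z_i\in\{\beta,\beta+1\},\qquad D_i-D_{i-1}=z_i-m_i-k.
\]
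If $D_j>0$, then there are indices $j_0<i\le j<i'\le j_1$ with
$z_i-m_i-k\ge1$ and $z_{i'}-m_{i'}-k\le-1$. This gives
$z_i-z_{i'}\ge2+m_i-m_{i'}\ge2$, a contradiction.
\end{proof}

\subsection{Graph orientations and base-flows}

Let a mixed graph on $V$ have the set $E$ of undirected edges and the set $A$
of directed edges. An {\bf orientation} is a digraph obtained by directing the
edges in $E$. It is {\bf $k$-edge-connected} if at least $k$ edges enter every
non-empty proper subset of $V$. Its in-degree vector counts the edges of both
kinds. We write $i_J(X)$, $\varrho_J(X)$ and $\delta_J(X)$ for the numbers of
edges of a set $J$ that are induced by $X$, enter $X$ and leave $X$.

\begin{proof}[Proof of Corollary~\ref{MIXED}]
The function
\[
p(X):=i_E(X)+\sum_{v\in X}\varrho_A(v)=i_{E\cup A}(X)+\varrho_A(X)
\]
is fully supermodular. By the orientation lemma of Hakimi (see \cite{Fbook}),
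the in-degree vectors of all orientations are exactly the integral elements
of $B'(p)$. In an orientation with in-degree vector $m$, the number of edges
entering $X$ is $\wt m(X)-i_{E\cup A}(X)$. So the orientation is
$k$-edge-connected exactly when $m\in B'(h)$, where
\[
h(X):=i_{E\cup A}(X)+k\quad(\emptyset\ne X\subset V),\qquad
h(\emptyset):=0,\qquad h(V):=|E|+|A|.
\]
This function is crossing supermodular, and $h(X)-p(X)=k-\varrho_A(X)\le k$
for non-empty proper subsets $X$. Hence the polyhedron in question is
$k$-trimmed.

By Theorem~\ref{MAIN}, $\sigma_j(z)\le\sigma_j(m+k\one)$ for all $j$. By the
theorems of Tomi\'c, Weyl and Ky Fan \cite{MOA}, these inequalities between
non-negative vectors imply both
$\sum\varphi(z(v))\le\sum\varphi(m(v)+k)$ and $\|z\|\le\|m+k\one\|$. Finally,
$m\ge k\one$, and so $k\|\one\|\le\|m\|$.
\end{proof}

Trimmed base-polyhedra are closed under translation and under intersection
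with boxes. So the three theorems remain true if only the edges of $E$ are
counted, or if bounds are imposed on the in-degrees.

\begin{remark}\rm
The theorems apply to any base-flow polyhedron with finite integral bounds
$f\le g$ on the edges of a digraph, defined by a crossing supermodular
function $h$ with $h(V)=0$. Let $\varrho_x(X)$ and $\delta_x(X)$ be the sums
of $x$ over the edges entering and leaving $X$. By Hoffman's theorem, the net
in-flow vectors of the integral vectors $x$ with $f\le x\le g$ are the integral
elements of $B'(\varrho_f-\delta_g)$. Hence the net in-flow vectors of the
integral base-flows are the integral elements of a $k$-trimmed base-polyhedron
with
\[
k=\max\{h(X)-\varrho_f(X)+\delta_g(X):X\subseteq V\}.
\]
This is the largest amount by which a vector between $f$ and $g$ can violate
a single cut constraint. $\bullet$
\end{remark}

\section{The linking property}\label{linking}

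\subsection{Separating the two signs of an objective}

For $w\in\RR^V$, write $w=w^+-w^-$, where $w^+$ and $w^-$ are non-negative and
have disjoint supports. Over a base-polyhedron, a single element minimizes
$w^+x$ and maximizes $w^-x$. The next lemma bounds the conflict between these
two aims over $Q$.

\begin{lemma}\label{signs}
Let $Q$ be a $k$-trimmed base-polyhedron and let $z$ minimize $wx$ over $Q$.
Then
\[
wz\le w^+m''-w^-m'+k\|w\|_1\qquad\text{for all } m',m''\in Q.
\]
\end{lemma}

\begin{proof}
We use the notation of Section~\ref{criteria}. Put $d':=m'-z$ and
$d'':=m''-z$. For $s\in\RR$, let
\[
T_s^+:=\{v:\ell(v)<s\le\pi(v)\},\qquad T_s^-:=\{v:\pi(v)<s\le\ell(v)\},
\qquad T_s:=T_s^+\cup T_s^-.
\]
An element $v$ lies in $T_s^+$ for $s$ in an interval of length $w^+(v)$, and
in $T_s^-$ for $s$ in an interval of length $w^-(v)$. We shall prove that
\begin{equation}\label{onelevel}
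\wt{d'}(T_s^-)-\wt{d''}(T_s^+)\le k|T_s|\qquad(s\in\RR).
\end{equation}
Integrating over $s$ then gives $w^-d'-w^+d''\le k\|w\|_1$, which is the lemma.

Fix $s$, and assume that $T_s\ne\emptyset$. Let $N^+:=\{a\in N:\pi(a)\ge s\}$,
$P:=\tau^{-1}(N^+)$ and $C:=C_s$. Then $T_s^+=C\cap P$ and
$T_s^-=V-(C\cup P)$. No edge of the tree leaves $N^+$, so Lemma~\ref{few}(A)
applies to $\eta:=\chi_{N^+}$ and $R:=\tau(T_s)$. It yields a function
$\theta=\chi_W$. No edge leaves $W$, at most $|T_s|-1$ edges enter $W$, and
each of them enters $N^+$. The set $Y:=\tau^{-1}(W)$ contains $T_s^+$ and
misses $T_s^-$. Thus we have the disjoint unions
\begin{equation}\label{parts}
C\cap Y=T_s^+\cup(Y-P),\qquad V-(C\cup Y)=T_s^-\cup(P-Y).
\end{equation}

An edge entering $W-N^+$ would have both ends outside $N^+$. An edge leaving
$N^+-W$ would have both ends in $N^+$. In either case the edge would enter $W$
without entering $N^+$, so there is no such edge. By Claim~\ref{upper},
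$\wt{d''}(Y-P)\le0$ and $\wt{d'}(P-Y)\ge0$. Together with \eqref{parts} and
\eqref{diff}, this gives
\[
-\wt{d''}(T_s^+)\le-\wt{d''}(C\cap Y)\le\gamma(C\cap Y),\qquad
\wt{d'}(T_s^-)\le-\wt{d'}(C\cup Y)\le\gamma(C\cup Y).
\]
By submodularity, the left side of \eqref{onelevel} is at most
$\gamma(C)+\gamma(Y)=\gamma(Y)$. Now $Y=Z_{\theta'}$ for the monotone function
$\theta'$ that equals $1+\max\ell$ on $W$ and $\min\ell$ elsewhere.
Lemma~\ref{threshold} gives $\gamma(Y)\le k(|T_s|-1)$, and \eqref{onelevel}
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{LINK}]
The infinite values of $f$ and $g$ can be replaced by finite ones without
spoiling the hypotheses. By (P3), it suffices to show that $Q$ meets the box
$T(f-k\one,g+k\one)$. If it does not, then some $w$ separates the two
polytopes strictly:
\[
\min\{wx:x\in Q\}>w^+(g+k\one)-w^-(f-k\one)=w^+g-w^-f+k\|w\|_1.
\]
Since $m''\le g$ and $m'\ge f$, this contradicts Lemma~\ref{signs}.
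\end{proof}

\subsection{Fairness at both ends}

\begin{proof}[Proof of Theorem~\ref{BOTH}]
Let $\mu_j:=\min\{\sigma_j(m):m\in\odotZ{Q}\}$ for $0\le j\le n$, so that
$\mu_0=0$ and $\mu_n=p(V)$. This sequence is concave, being a minimum of
concave sequences. Hence the integers $\lambda_j:=\mu_j-\mu_{j-1}$ are
non-increasing. Put $\alpha:=\lambda_{\lceil n/2\rceil}$.

Let $m''$ be a dec-min and $m'$ an inc-max element of $\odotZ{Q}$. Define
\[
g(v):=\max\{m''(v),\alpha\},\qquad f(v):=\min\{m'(v),\alpha\}.
\]
Then $f\le g$, $m'\ge f$ and $m''\le g$. Let $z$ be given by
Theorem~\ref{LINK}.

Let $j\le n/2$. For some $0\le i\le j$, we have
$\sigma_j(g)=\sigma_i(m'')+(j-i)\alpha$. Theorem~\ref{MAIN} gives
$\sigma_i(m'')\le\mu_i+ki$, and $\alpha\le\lambda_r$ for all $r\le j$. Therefore
\[
\sigma_j(z)\le\sigma_j(g)+kj\le\mu_i+ki+(j-i)\alpha+kj\le\mu_j+2kj.
\]

The other end is symmetric. The minimum of $\sigma_r$ over $-\odotZ{Q}$ is
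$\mu_{n-r}-\mu_n$. Its increments are the numbers $-\lambda_{n-r+1}$, and these
are at least $-\alpha$ for $r\le n/2$. Also, $-m'$ is dec-min in
$-\odotZ{Q}$, $-f(v)=\max\{-m'(v),-\alpha\}$, and $-z\le-f+k\one$. So the same
calculation gives $\sigma_r(-z)\le\mu_{n-r}-\mu_n+2kr$ for $r\le n/2$. As
$\sigma_{n-r}(z)=\mu_n+\sigma_r(-z)$, this completes the proof of \eqref{both}.

By concavity, $p^*(X):=\mu_n-\mu_{n-|X|}$ is fully supermodular. Every
$y\in B'(p^*)$ has component-sum $\mu_n$ and satisfies $\sigma_j(y)\le\mu_j$
for all $j$. Hence $y$ is majorized by every element of $\odotZ{Q}$. From
\eqref{both} we get, for every $X\subseteq V$,
\[
\wt z(X)+2k|X|\ge p^*(X),\qquad
\wt z(X)-2k|X|\le\mu_{|X|}=p^*(V)-p^*(V-X).
\]
By (P2), the box $T(z-2k\one,z+2k\one)$ contains an integral element $y$ of
$B'(p^*)$.
\end{proof}

\noindent{\bf Algorithmic aspects}.
Theorem~\ref{MAIN} is a guarantee for the output of the strongly polynomial
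algorithm of \cite{FMD}, and it needs no new computation. The element in
Theorem~\ref{LINK} is found by solving one base-flow feasibility problem. For
Theorem~\ref{BOTH} we also need $\alpha$, which can be obtained from
\[
\mu_j=\min_{\beta\in\ZZ}\Big\{j\beta+\min_{m\in\odotZ{Q}}\
\sum_{v\in V}\max\{m(v)-\beta,0\}\Big\}.
\]
The inner minimum is a minimum cost base-flow problem. For a mixed graph only
the values $0\le\beta\le|E|+|A|$ have to be tried. So the orientations in all
three theorems can be found in polynomial time.

\section{Sharpness of the bounds}\label{sharp}

All our examples come from one construction. Let $k,q,n_1,\dots,n_q$ be
positive integers. The nodes come in pairs: one pair $\{u,u'\}$, and pairs
$\{a_{ir},b_{ir}\}$ for $1\le i\le q$ and $1\le r\le n_i$. Each node $v$ is
entered by $c(v)\ge k$ parallel directed edges from its mate. For each $i$,
we put a bundle of $k$ parallel undirected edges on each of
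\[
u\,a_{i1},\quad b_{i1}a_{i2},\quad\dots,\quad
b_{i,n_i-1}a_{in_i},\quad b_{in_i}u'.
\]
If the pairs are shrunk, these bundles form $q$ cycles through a common node.

\begin{claim}\label{bouquet}
The in-degree vectors of the $k$-edge-connected orientations of this mixed
graph are exactly the following vectors $m_t$, for $t\in\{0,\dots,k\}^q$:
\[
\begin{aligned}
m_t(u)&=c(u)+\textstyle\sum_i t_i,&\qquad m_t(b_{ir})&=c(b_{ir})+t_i,\\
m_t(u')&=c(u')+\textstyle\sum_i(k-t_i),&\qquad m_t(a_{ir})&=c(a_{ir})+k-t_i.
\end{aligned}
\]
\end{claim}

\begin{proof}
Exactly $2k$ edges join a pair $\{a_{ir},b_{ir}\}$ to the rest of the graph,
so exactly $k$ of them must enter it. It follows that all bundles of the
$i$-th cycle have the same number $t_i$ of edges directed towards the end
written first above. The in-degree vector is then $m_t$.

Conversely, consider such an orientation. A set that splits a pair is entered
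by at least $k$ edges of that pair. Any other non-empty proper subset splits
one of the $q$ cycles of the shrunk graph. That cycle is oriented as the union
of $k$ edge-disjoint directed cycles through all its nodes, so $k$ edges enter
the set.
\end{proof}

Note that $m_t(u)+m_t(u')=c(u)+c(u')+qk$ for every $t$, while an unconstrained
orientation can make this sum as small as $c(u)+c(u')$. This justifies
Remark~\ref{crossing}.

\begin{theorem}\label{SHARP}
For every $k\ge1$, the following hold for the $k$-edge-connected orientations
of mixed graphs.
\begin{itemize}
\item[\rm(A)] For every $j\ge2$, equality can occur in \eqref{main} with $F=V$.
\item[\rm(B)] For every real $\kappa<k$, there is a mixed graph with
$\odotZ{Q}\ne\emptyset$ in which no $z\in\odotZ{Q}$ satisfies
$\sigma_j(z)\le\sigma_j(m)+\kappa j$ for all $j$ and all $m\in\odotZ{Q}$.
\item[\rm(C)] In Theorem~\ref{LINK}, neither of the two terms $k$ can be
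replaced by $k-1$, even if the other is replaced by an arbitrarily large
constant.
\end{itemize}
\end{theorem}

\begin{proof}
(A) Let $q=1$ and $n_1=j-1$. Put $c(u')=5k$, $c(b_{1r})=3k$, and $c=k$
elsewhere. The largest component of $m_t$ is $m_t(u')=6k-t_1$, so the dec-min
vector has $t_1=k$. The next $j-1$ components equal $3k+t_1$. Hence
$\sigma_j(m_t)$ is a constant plus $(j-2)t_1$, and we get equality by comparing
with $t_1=0$.

(B) Let $q=k$ and $n_i=L^i$, where $L\ge2$ is an integer with
$k(1-1/L)^2>\kappa$. With $K:=k(k+2)$, put
\[
c(u')=(k+1)K,\qquad c(b_{ir})=(k+1-i)K,\qquad c(u)=c(a_{ir})=k.
\]
For every $t$, the largest component of $m_t$ is at $u'$. It is followed by
the components at the nodes $b_{1r}$, then by those at the nodes $b_{2r}$, and
so on up to the nodes $b_{kr}$. Suppose that $z=m_t$ satisfies all the
inequalities. The one for $j=1$ gives $\sum_i(k-t_i)\le\kappa<q$, so $t_i=k$
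for some $i$. Let $j:=1+n_1+\dots+n_i$, so that $j\le n_iL/(L-1)$. Changing
$t_i$ to $0$ lowers $\sigma_j$ by
\[
k(n_i-1)\ge k(1-1/L)^2j>\kappa j,
\]
a contradiction.

(C) Let $n_i=1$ for all $i$, and let $c\equiv k$. First take $f(b_{i1})=2k$
for all $i$ and $g(u)=k$, the other bounds being infinite. The lower bounds are
met by $t\equiv k$ and the upper bound by $t\equiv0$. If $m_t\ge f-(k-1)\one$,
then every $t_i$ is at least $1$, and so $m_t(u)\ge g(u)+q$. Next take
$g(b_{i1})=k$ for all $i$ and $f(u)=k+qk$. Again both can be met separately.
If $m_t\le g+(k-1)\one$, then $m_t(u)\le f(u)-q$. Since $q$ is arbitrary,
(C) follows.
\end{proof}

The last statement shows that the measures of fairness do not play symmetric
roles. It also shows that Theorem~\ref{BOTH} needs an element other than the
dec-min one.

\begin{proposition}\label{others}
Among the strongly connected orientations of a mixed graph, each of the
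following differences can be arbitrarily large.
\begin{itemize}
\item[\rm(A)] The largest in-degree of a square-sum minimizer, or of an inc-max
orientation, minus the minimum possible largest in-degree.
\item[\rm(B)] The maximum possible smallest in-degree, minus the smallest
in-degree of a dec-min orientation.
\end{itemize}
\end{proposition}

\begin{proof}
Let $k=1$, let $q$ be even, and let $n_i=1$ for all $i$.

(A) Put $c(b_{i1})=1$ and $c=L:=q+4$ elsewhere. Raising one $t_i$ from $0$ to
$1$ changes the square-sum by
\[
2\big[m_t(u)+m_t(b_{i1})-m_t(u')-m_t(a_{i1})\big]+4\ \le\ 2(q+1-L)+4\ <\ 0.
\]
So $t\equiv1$ is the only square-sum minimizer. It is also the only inc-max
choice, since the $q$ smallest components are always at the nodes $b_{i1}$. Its
largest in-degree is $L+q$. With $\sum t_i=q/2$, the largest in-degree is
$L+q/2$.

(B) Put $c(u)=1$, $c(b_{i1})=3(q+1)$, and $c=q+1$ elsewhere. The $q$ largest
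components are always at the nodes $b_{i1}$. So the dec-min vector has
$t\equiv0$, and its smallest component is $1$. For $t\equiv1$, the smallest
component is $q+1$.
\end{proof}

\section{Fractional elements and open problems}

Theorem~\ref{MAIN} also holds when $z$ is a fractional $F$-dec-min element of
$Q$ and $m$ is an arbitrary point of $Q$. Indeed, such a $z$ minimizes the
sequence $(\sigma_1(x|F),\sigma_2(x|F),\dots)$ lexicographically, so it can be
found by a sequence of rational linear programs and may be taken rational. By
continuity we may take $m$ rational too. If $L$ is a common denominator, then
$LQ$ is $Lk$-trimmed, and $Lz$ is $F$-dec-min among its integral elements.
Applying \eqref{main} and dividing by $L$ gives the statement.

Two questions are left open. First, Theorem~\ref{SHARP}(B) shows that the
constant $2k$ in \eqref{both} cannot be lowered below $k$, but we have not
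determined its best value. Second, we do not know whether every $k$-trimmed
base-polyhedron lies within Hausdorff distance $O(k)$, in the maximum norm, of
some base-polyhedron. By Remark~\ref{crossing}, $B'(p)$ itself will not do.

\begin{thebibliography}{99}

\bibitem{BIM} G. Borradaile, J. Iglesias, T. Migler, A. Ochoa, G. Wilfong and
L. Zhang, Egalitarian graph orientations, J. Graph Algorithms Appl. 21 (2017);
arXiv:1212.2178.

\bibitem{Edm70} J. Edmonds, Submodular functions, matroids, and certain
polyhedra, in: Combinatorial Structures and Their Applications, Gordon and
Breach, 1970, 69--87.

\bibitem{EG} J. Edmonds and R. Giles, A min-max relation for submodular
functions on graphs, Ann. Discrete Math. 1 (1977), 185--204.

\bibitem{Frank96} A. Frank, Orientations of graphs and submodular flows,
Congr. Numer. 113 (1996), 111--142.

\bibitem{Fbook} A. Frank, Connections in Combinatorial Optimization, Oxford
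University Press, 2011.

\bibitem{FMA} A. Frank and K. Murota, Decreasing minimization on M-convex sets:
background and structures, Math. Program. 195 (2022); arXiv:2007.09616.

\bibitem{FMB} A. Frank and K. Murota, Decreasing minimization on M-convex sets:
algorithms and applications, Math. Program. 195 (2022); arXiv:2007.09618.

\bibitem{FMC} A. Frank and K. Murota, Fair integral network flows,
arXiv:1907.02673.

\bibitem{FMD} A. Frank and K. Murota, Fair integral submodular flows,
arXiv:2012.07325.

\bibitem{Fuj80} S. Fujishige, Lexicographically optimal base of a polymatroid
with respect to a weight vector, Math. Oper. Res. 5 (1980), 186--196.

\bibitem{GM} A. Goel and A. Meyerson, Simultaneous optimization via approximate
majorization for concave profits or convex costs, Algorithmica 44 (2006),
301--323.

\bibitem{KRT} J. Kleinberg, Y. Rabani and \'E. Tardos, Fairness in routing and
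load balancing, J. Comput. System Sci. 63 (2001), 2--20.

\bibitem{MOA} A. W. Marshall, I. Olkin and B. C. Arnold, Inequalities: Theory
of Majorization and Its Applications, 2nd ed., Springer, 2011.

\bibitem{Schr} A. Schrijver, Combinatorial Optimization: Polyhedra and
Efficiency, Springer, 2003.

\bibitem{Tamir} A. Tamir, Least majorized elements and generalized
polymatroids, Math. Oper. Res. 20 (1995), 583--589.

\end{thebibliography}

\end{document}
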